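# A SHORT PROOF OF THE ASYMPTOTIC MEAN EFFICIENCY OF A SELECTION OF REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

A short proof is given of Shibata's theorem that the FPE procedure is asymptotically mean efficient. The assumptions are the original ones: the errors are normal, the candidate models have full rank and $o(n)$ variables, and their risks satisfy $\sum_j\delta^{R_n(j)}\to0$ for every $0<\delta<1$. The proof needs only one normal integral and Jensen's inequality, and it gives an explicit bound for finite samples. The AIC, the $S_n$ and the $C_p$ procedures are also treated, the last with the variance estimated from a candidate model containing all the others.

*Key words:* Selection of variables, mean efficiency, FPE, quadratic forms.

## 1. Introduction

Shibata [13] proved that, in normal regression with many variables, the expected loss of the FPE procedure (Akaike [1]) is asymptotically equal to the smallest risk among the candidate models, and that no selection does asymptotically better. His proof separates the models of nearly minimum risk from the rest. It then decomposes the FPE statistic, bounds the tails of the terms by a lemma of Shibata [12], and sums the probabilities of selecting each of the remaining models. An earlier result on convergence in probability is also used, and a second moment argument leads from the risk to the loss.

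Later work has extended the theory in several directions. Li [9] obtained efficiency in probability without normality, and Imori [8] studied mean efficiency in multivariate regression. Risk bounds for finite samples were given by Birgé and Massart [5] for known variance, and by Baraud, Giraud and Huet [3] for unknown variance. The bound for the FPE in Theorem 1 of [3] has a leading constant greater than 1. Closest to the present paper is the analysis of the $C_p$ procedure by Tibshirani and Rosset [14], corrected by Cauchois, Ali and Duchi [7]. There the variance is known, and efficiency follows when the logarithm of the number of models is negligible against the minimum risk, which Shibata does not require. The proof in [7] again groups the models by their risk and bounds the probability of selecting each group.

The purpose of this paper is to prove the theorem of [13] under its own assumptions, with no tail probabilities, no grouping of the models and no second moment argument. Once the sum of squared errors is subtracted, the whole FPE statistic, including the estimate of the variance, is a single quadratic polynomial in the errors. Its mean is close to the risk, and its variance is at most a constant times the risk. The same is true of the loss. Lemma 2.1 shows that such polynomials stay close to their means after any selection, and the theorem follows by applying it twice.

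The devices in the lemma are known. The bound for the moment generating function of a quadratic form, and the use of Jensen's inequality to replace a maximum by a sum, are standard (Boucheron, Lugosi and Massart [6], Chapter 2). Giving each model its own weight in such a sum goes back at least to Barron and Cover [4]. Russo and Zou [11] have a related bound for the bias of a selected statistic, and the comparison of the expected minimum of a criterion with its expectation at the best model is the starting point of [14]. What we add is to take the risks themselves as the weights and to apply the bound to the undecomposed statistic.

We now fix the notation, mostly following [13]. The vector of $n$ observations is

$$y=X\beta+e,\qquad e\sim N(0,\sigma^2I),$$

where $\beta$ and the rows of the non-random matrix $X$ belong to $l_2$, and $\sigma^2>0$ is unknown. A model $j$ is a set of $k(j)$ columns of $X$, and $J_n$ is the family of candidate models. We say that $j$ is of full rank if its columns are linearly independent. Let $P_j$ be the orthogonal projection onto their span, and put $Q_j=I-P_j$ and $b_j=Q_jX\beta$. For a model of full rank, the least squares fit $P_jy$ has the loss and the risk

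$$L_n(j)=\|X\beta-P_jy\|^2=\|b_j\|^2+e'P_je,\qquad R_n(j)=\mathrm E\,L_n(j)=\|b_j\|^2+k(j)\sigma^2. \tag{1.1}$$

Let $j^*$ minimize $R_n(j)$ in $J_n$. A selection $\tilde j$ is any random element of $J_n$. By $R_n(\tilde j)$ we mean the function $R_n$ evaluated at $\tilde j$, so that it is a random variable. The selection is asymptotically mean efficient if

$$\lim_{n\to\infty}\frac{\mathrm E\,L_n(\tilde j)}{R_n(j^*)}=1 .$$

The FPE procedure selects a model $\hat j$ which minimizes

$$\mathrm{FPE}(j)=(1+a_j)\|Q_jy\|^2,\qquad a_j=\frac{2k(j)}{n-k(j)}. \tag{1.2}$$

Ties may be broken in any measurable way.

## 2. Asymptotic mean efficiency by Jensen's inequality

Shibata's condition is that

$$\lim_{n\to\infty}\sum_{j\in J_n}\delta^{R_n(j)}=0\qquad\text{for every }0<\delta<1. \tag{2.1}$$

We use it only through the following consequence: for each fixed $t>0$ and all large $n$,

$$\sum_{j\in J_n}\exp\{-t^2R_n(j)/\sigma^2\}\le\frac12 . \tag{2.2}$$

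The inequality (2.2) forces $R_n(j^*)>0$. It also forces $J_n$ to be finite, because $R_n(j)\le\|X\beta\|^2+n\sigma^2$. Hence all the minima and expectations below exist. Dividing $y$ by $\sigma$ changes neither the condition (2.1), nor the procedures considered, nor their efficiencies, so we take $\sigma=1$ in the lemma and in all proofs.

LEMMA 2.1. *For $j\in J_n$, let $T_j=e'A_je+v_j'e+d_j$ have non-random coefficients, and put $m_j=\mathrm E\,T_j$. Suppose that each $A_j$ is symmetric with eigenvalues in $[-1,1]$, and that for a constant $c$,*

$$2\operatorname{tr}A_j^2+\|v_j\|^2\le cR_n(j),\qquad j\in J_n .$$

*If $0<t\le1/4$ and (2.2) holds, then for every selection $\tilde j$,*

$$\mathrm E\,|T_{\tilde j}-m_{\tilde j}|\le(c+1)\,t\,\mathrm E\,R_n(\tilde j).$$

PROOF. For a standard normal variable $z$, $|u|\le1/4$ and real $w$,

$$\log\mathrm E\exp\{u(z^2-1)+wz\}=-u-\frac12\log(1-2u)+\frac{w^2}{2(1-2u)}\le2u^2+w^2,$$

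since $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. In an orthonormal basis of eigenvectors of $A_j$, each of $\pm t(T_j-m_j)$ is a sum of independent terms of the form $u(z^2-1)+wz$ with $|u|\le t$. Therefore

$$\mathrm E\exp\{\pm t(T_j-m_j)\}\le\exp\{t^2(2\operatorname{tr}A_j^2+\|v_j\|^2)\}\le\exp\{ct^2R_n(j)\}.$$

Put $W_j=t|T_j-m_j|-(c+1)t^2R_n(j)$. By Jensen's inequality and $\exp|x|\le\exp(x)+\exp(-x)$,

$$\exp(\mathrm E\,W_{\tilde j})\le\mathrm E\exp(W_{\tilde j})\le\sum_{j\in J_n}\mathrm E\exp(W_j)\le2\sum_{j\in J_n}\exp\{-t^2R_n(j)\}\le1 .$$

Thus $\mathrm E\,W_{\tilde j}\le0$, which is the assertion. ∎

The next two theorems are Theorems 2.1 and 2.2 of [13]. The first comes from applying the lemma to the loss.

THEOREM 2.1. *Suppose that every model in $J_n$ is of full rank with $k(j)<n$, and that (2.1) holds. Then every selection $\tilde j$ satisfies*

$$\liminf_{n\to\infty}\frac{\mathrm E\,L_n(\tilde j)}{R_n(j^*)}\ge1 .$$

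PROOF. Fix $0<t\le1/4$, and let $n$ be so large that (2.2) holds. By (1.1), the lemma applies to $T_j=L_n(j)$ with $A_j=P_j$, $v_j=0$, $m_j=R_n(j)$ and $c=2$. It gives

$$\mathrm E\,|L_n(\tilde j)-R_n(\tilde j)|\le3t\,\mathrm E\,R_n(\tilde j). \tag{2.3}$$

Hence $\mathrm E\,L_n(\tilde j)\ge(1-3t)\,\mathrm E\,R_n(\tilde j)\ge(1-3t)R_n(j^*)$, and $t$ can be taken arbitrarily small. ∎

Applied to the FPE statistic, the lemma shows that this bound is attained.

THEOREM 2.2. *If, in addition to the assumptions of Theorem 2.1, $\max_{j\in J_n}k(j)=o(n)$, then the selection $\hat j$ of the FPE procedure satisfies*

$$\lim_{n\to\infty}\frac{\mathrm E\,L_n(\hat j)}{R_n(j^*)}=1 .$$

PROOF. Fix $0<t<1/17$. Let $n$ be so large that (2.2) holds and $k(j)\le n/3$, that is $a_j\le1$, for all $j\in J_n$. Since $Q_jy=b_j+Q_je$, the selection $\hat j$ minimizes

$$T_j=\mathrm{FPE}(j)-\|e\|^2=e'(a_jQ_j-P_j)e+2(1+a_j)b_j'e+(1+a_j)\|b_j\|^2 .$$

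The eigenvalues of $A_j=a_jQ_j-P_j$ belong to $\{a_j,-1\}$. Using $a_j\{n-k(j)\}=2k(j)$, we find

$$m_j=R_n(j)+a_j\|b_j\|^2$$

and

$$2\operatorname{tr}A_j^2+\|v_j\|^2=(2+4a_j)k(j)+4(1+a_j)^2\|b_j\|^2\le16R_n(j).$$

In particular $R_n(j)\le m_j\le(1+a_j)R_n(j)$. The lemma with $c=16$, followed by $T_{\hat j}\le T_{j^*}$, gives

$$(1-17t)\,\mathrm E\,R_n(\hat j)\le\mathrm E\,T_{\hat j}\le\mathrm E\,T_{j^*}\le(1+a_{j^*})R_n(j^*). \tag{2.4}$$

Together with (2.3), this yields

$$1-3t\le\frac{\mathrm E\,L_n(\hat j)}{R_n(j^*)}\le\frac{1+3t}{1-17t}\cdot\frac{n+k(j^*)}{n-k(j^*)} . \tag{2.5}$$

Let $n\to\infty$ and then $t\to0$. ∎

This completes the proof of Shibata's theorem. The same inequalities give somewhat more. By (2.3) and (2.4),

$$\mathrm E\,|L_n(\hat j)-R_n(j^*)|\le(1+3t)\,\mathrm E\,R_n(\hat j)-R_n(j^*)\le\left\{\frac{(1+3t)(1+a_{j^*})}{1-17t}-1\right\}R_n(j^*).$$

Under the assumptions of Theorem 2.2, therefore, $L_n(\hat j)/R_n(j^*)$ converges to 1 in mean. Convergence in probability is thus a consequence of the proof rather than a step in it. Moreover, for models of full rank, (2.5) holds at any sample size for which $\max k(j)\le n/3$ and (2.2) is satisfied with $0<t<1/17$. The assumption $\max k(j)=o(n)$ can accordingly be weakened to $\max k(j)\le n/3$ and $k(j^*)=o(n)$.

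It is stated in [13] that the conclusion of Theorem 2.2 also holds for the procedures which minimize

$$\begin{aligned}
S_n(j)&=\{1+2k(j)/n\}\|Q_jy\|^2 &&\text{(Shibata [12])},\\
\mathrm{AIC}(j)&=n\log(\|Q_jy\|^2/n)+2k(j) &&\text{(Akaike [2])},\\
C_p(j)&=\|Q_jy\|^2+2k(j)\|Q_{\bar j}\,y\|^2/\{n-k(\bar j)\} &&\text{(Mallows [10])}.
\end{aligned}$$

For the $C_p$, as in [13], the variance is estimated from a model $\bar j\in J_n$ which is assumed to contain all the other candidates. One calculation covers the three cases.

THEOREM 2.3. *Under the assumptions of Theorem 2.2, the $S_n$ and the AIC procedures are asymptotically mean efficient. So is the $C_p$ procedure, when $J_n$ has a model $\bar j$ containing all the others.*

PROOF. Each procedure selects a model $\tilde j$ which minimizes $\|Q_jy\|^2+a_j\|Q_hy\|^2$, where $h=h(j)$ is a model containing $j$ and $a_j$ is redefined as follows.

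| Procedure | $h$ | $a_j$ |
|---|---|---|
| $S_n$ | $j$ | $2k(j)/n$ |
| AIC | $j$ | $\exp\{2k(j)/n\}-1$ |
| $C_p$ | $\bar j$ | $2k(j)/\{n-k(\bar j)\}$ |

Since $\max k(j)=o(n)$, in each case there is a sequence $\rho_n\to0$ such that

$$0\le a_j\le\rho_n,\qquad|a_j\{n-k(h)\}-2k(j)|\le\rho_nk(j),\qquad j\in J_n .$$

Fix $0<t<1/17$, and let $n$ be so large that (2.2) holds and $\rho_n<1-17t$. Subtracting $\|e\|^2$ from the criterion, we see that $\tilde j$ minimizes

$$T_j=e'(a_jQ_h-P_j)e+2(b_j+a_jb_h)'e+\|b_j\|^2+a_j\|b_h\|^2 .$$

Because $h$ contains $j$, we have $Q_hP_j=0$ and $\|b_h\|\le\|b_j\|$. Hence the eigenvalues of $A_j=a_jQ_h-P_j$ belong to $\{a_j,0,-1\}$, and

$$|m_j-R_n(j)|=\bigl|a_j\{n-k(h)\}-2k(j)+a_j\|b_h\|^2\bigr|\le\rho_nR_n(j),$$

$$2\operatorname{tr}A_j^2+\|v_j\|^2=2k(j)+2a_j^2\{n-k(h)\}+4\|b_j+a_jb_h\|^2\le8k(j)+16\|b_j\|^2\le16R_n(j).$$

The lemma now gives

$$(1-\rho_n-17t)\,\mathrm E\,R_n(\tilde j)\le\mathrm E\,T_{\tilde j}\le\mathrm E\,T_{j^*}\le(1+\rho_n)R_n(j^*).$$

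By (2.3), the ratio $\mathrm E\,L_n(\tilde j)/R_n(j^*)$ lies between $1-3t$ and $(1+3t)(1+\rho_n)/(1-\rho_n-17t)$. Let $n\to\infty$ and then $t\to0$. ∎
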